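# Completing the V-operators for a Logic Program Requires Full Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The V-operators of inverse resolution were designed for Horn clauses, and are known to be incomplete for generalization relative to a theory of full clauses. We ask whether they can be made complete by extending the theory once, with lemmas and invented predicates. The answer reverses the usual roles of the two kinds of clauses. We give a function-free logic program of one clause for which no Horn extension works, even with unary function symbols. A function-free extension with full clauses does work. For the ground instances of the program over $n$ constants, full clauses give an extension of polynomial size, whereas Horn clauses require size $2^{n^{\Omega(1)}}$, whatever atoms are invented. The restriction on function symbols is sharp: with one binary function symbol every satisfiable theory has such an extension, and a Horn theory has one that is Horn.

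**Keywords:** relative generalization, V-operators, predicate invention, full clauses, propagation completeness

## 1. Introduction

A bottom-up learner generalizes clauses relative to a theory in two steps. It first enlarges each example with literals supplied by the theory, and then takes a least general generalization (LGG) of the enlarged clauses. The V-operators (Muggleton & Buntine, 1988; Muggleton, 1991) perform the first step using one clause of the theory at a time. Idestam-Almquist (1997) showed that for full clauses they may miss literals, so that the result need not be a relative least general generalization (RLGG). He replaced them by a saturation technique based on unrestricted resolution.

There is another possible remedy. The theory is the same for all examples, so we may keep the operators and change the theory. The V-operators were introduced in a system that also invents predicates, and it is natural to allow invented predicates here. We ask when a theory has a finite conservative extension on which the V-operators are complete, and what kind of clauses the extension must contain.

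The question arises already for logic programs (Section 2). Our main result is that the program

$$P=\{\,(\,r(z)\leftarrow r(x),r(y),e(x,y,z)\,)\,\},$$

which describes the path systems of Cook (1974), has no such extension consisting of Horn clauses, unless a function symbol of arity at least two is introduced. With full clauses no function symbol is needed.

The closest earlier work is propositional. Compiling a theory to make unit resolution complete goes back to del Val (1994). The property we need corresponds to *propagation completeness* (Bordeaux & Marques-Silva, 2012). Kučera and Savický (2020) gave Horn formulas that need exponentially many clauses to become propagation complete when no new atoms are allowed. Lower bounds that allow new atoms have been derived from monotone circuit size (Bessiere et al., 2009; Gwynne & Kullmann, 2014). That method does not apply to Horn theories, whose consequences are computed by small monotone circuits. Our lower bounds are for a Horn theory, and they allow arbitrary new atoms.

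We use the standard terminology of logic programming, without equality. A *theory* is a finite set of finite clauses, and a *logic program* is a theory of definite clauses. A theory is *function-free* if its only function symbols are constants. Its *size* is its number of literal occurrences. Logarithms are to base 2.

In Section 2 we define the extensions we are looking for. In Section 3 we give two short constructions, one using a binary function symbol and one using full clauses. In Section 4 we state our main results, which show that one of these two means is necessary. Section 5 contains concluding remarks. The main proofs are in the appendix.

## 2. V-completeness of a theory

We represent an example clause $E$ by its complement $\bar E$, the set of ground literals obtained by Skolemizing $E$ and negating each literal.

**Definition.** Let $T$ be a theory and $A$ a finite set of ground literals such that $T\cup A$ is satisfiable. Ground terms are taken from the Herbrand universe of $T\cup A$.

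a) $S_T(A)$ is the set of ground literals that follow logically from $T\cup A$.

b) $V_T(A)$ is the least superset of $A$ closed under the following *V-step*. If $L\in D\in T$, $\theta$ is a ground substitution, and the complements of all literals in $(D-\{L\})\theta$ are in the set, then $L\theta$ is added.

Clearly $V_T(A)\subseteq S_T(A)$. Idestam-Almquist (1997) assumes that every variable of a clause occurs in two of its literals. Under this assumption $S_T(\bar E)$ is the complement of his saturation of $E$, and $V_T(\bar E)$ is the complement of the clause $\cup\mathcal V^*(T,E)$ built by the V-operators. We do not impose the assumption, and let a V-step use every admissible $\theta$.

**Definition.** A theory $T$ is *V-complete* if and only if $V_T(A)=S_T(A)$ for every finite set $A$ of ground literals such that $T\cup A$ is satisfiable.

Suppose that $E$ does not follow from $T$. A finite clause $C$ θ-subsumes $E$ relative to $T$ if and only if, for some ground instance of $C$, the complements of all its literals are in $S_T(\bar E)$ (Plotkin, 1971; Yamamoto, 1997). Thus V-completeness says that the V-operators lose no finite relative θ-subsumer of such an example.

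**Example.** Let $P$ be the program above, and consider the clauses

$$C=(\,r(a)\leftarrow\,),\qquad E=(\,r(d)\leftarrow r(o),\,e(a,o,b),\,e(a,o,c),\,e(b,c,d)\,).$$

Given the body of $E$, the atom $r(a)$ yields $r(b)$ and $r(c)$, and then $r(d)$. Hence $\neg r(a)\in S_P(\bar E)$, and $C$ θ-subsumes $E$ relative to $P$. But the only literal that V-steps add to $\bar E$ is $\neg e(o,o,d)$. Thus $P$ is not V-complete. □

The example shows that the completeness statement for logic programs quoted as Theorem 1 in (Idestam-Almquist, 1997) does not hold as stated. On a logic program the V-operators find all body literals of a saturation, but not all head literals. Ray, Broda and Russo (2003) observed the corresponding incompleteness in Progol5.

**Definition.** A theory $T^*$ is a *V-completion* of a theory $T$ if and only if:

a) for every finite set $A$ of ground literals with predicate symbols from $T$, $T^*\cup A$ is satisfiable if and only if $T\cup A$ is, and

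b) $T^*$ is V-complete.

Condition b) includes examples that mention invented predicates, since a learner that invents a predicate may go on to generalize clauses for it. In the propositional case a V-completion is a propagation complete encoding in the sense of Kučera and Savický (2020).

## 3. Completion using function symbols or full clauses

The first construction uses a truth predicate, as in finite axiomatization with additional predicates (Craig & Vaught, 1958).

**Theorem 1 (Completion with a binary function symbol).** *Every satisfiable theory $T$ has a V-completion whose new symbols are one unary predicate symbol, one binary function symbol and finitely many constants. If $T$ is Horn, the V-completion can be chosen Horn.*

**Proof:** Let $t$ and $f$ be the new predicate and function symbols. Let $0$, $\iota$ and $c_p$, for each predicate symbol $p$ of $T$, be new constants. Write $x\supset y$ for $f(\iota,f(x,y))$, associating to the right. Code literals by terms as follows:

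$$[p(x_1,\dots,x_k)]=f(c_p,f(x_1,\dots f(x_k,0)\dots)),\qquad [t(x)]=x,\qquad [\neg a]=[a]\supset 0 .$$

Code a clause $D=(h_1,\dots,h_j\leftarrow b_1,\dots,b_k)$ by

$$[D]=[b_1]\supset\dots\supset[b_k]\supset[\neg h_2]\supset\dots\supset[\neg h_j]\supset[h_1],$$

with $0$ in place of $[h_1]$ if $j=0$. Let $T^*$ consist of:

1) $(\,t(y)\leftarrow t(x),t(x\supset y)\,)$ and $(\,\leftarrow t(0)\,)$;
2) the facts $t(x\supset y\supset x)$ and $t((x\supset y\supset z)\supset(x\supset y)\supset x\supset z)$;
3) the fact $t([D])$ for each $D\in T$;
4) $(\,t([a])\leftarrow a\,)$ and $(\,a\leftarrow t([a])\,)$, where $a=p(x_1,\dots,x_k)$, for each $p$ of $T$;
5) only if $T$ is not Horn, the clause $(\,t(x),t(x\supset0)\leftarrow\,)$ and the fact $t(((x\supset0)\supset0)\supset x)$.

Read ground terms as propositional formulas, with $0$ as falsity and all other terms not of the form $u\supset u'$ as letters. A Herbrand model of $T$ gives truth values to the codes of its atoms. Give the other letters arbitrary values and let $t$ hold of the true formulas. The result is a model of $T^*$. Conversely, $T^*$ implies $T$ by 1), 3), 4) and 5). This proves condition a).

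For condition b), let $T^*\cup A$ be satisfiable, and put $V=V_{T^*}(A)$.

Suppose that $T$ is Horn. The least model of the definite clauses of $T^*$ together with a set $X$ of atoms consists of the atoms whose codes follow by modus ponens from the instances of 2) and 3) and the codes of $X$. Take $X$ to be the positive part of $A$. The least model is contained in $V$, so $V$ contains every atom of $S_{T^*}(A)$.

If $\neg a\in S_{T^*}(A)$, then the least model for $X\cup\{a\}$ contains an atom $b$ such that $b=t(0)$ or $\neg b\in A$. In either case $\neg t([b])\in V$. By the deduction theorem, which needs only the axioms in 2), we have $t([a]\supset[b])\in V$. V-steps now give $\neg t([a])$ and $\neg a$.

Suppose that $T$ is not Horn. By 1), 4) and 5), a literal $L$ is in $V$ if and only if $t([L])$ is. Let $\Gamma$ consist of the ground instances of the codes $[D]$ and the codes of the literals in $A$. Given a valuation satisfying $\Gamma$, the atoms with true codes form a model of $T^*\cup A$. Hence, if $L\in S_{T^*}(A)$, then $[L]$ is a propositional consequence of $\Gamma$. The three axioms in 2) and 5), with modus ponens, are complete for propositional logic (Church, 1956). Thus $t([L])\in V$, and $L\in V$. □

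The second construction is included for comparison with Section 4. It uses hypothetical copies of the program, as in the simulation of failed literal tests by unit propagation (Bessiere et al., 2009; Bailleux, 2010). Its new atoms stand for binary clauses, as in the q-Horn encoding of Kučera and Savický (2020).

**Theorem 2 (Completion with full clauses).** *Every function-free logic program $T$ has a function-free V-completion.*

**Proof:** For each pair of predicate symbols $p,q$ of $T$, introduce a predicate symbol $i_{pq}$. For atoms $a=p(\bar x)$ and $b=q(\bar y)$, write $\langle a,b\rangle$ for $i_{pq}(\bar x,\bar y)$. Let $T^*$ consist of $T$ and the following clauses, where $a,b,c$ range over most general atoms of $T$ with fresh variables:

1) $(\,\langle a,b\rangle,a\leftarrow\,)$, $(\,\langle a,b\rangle\leftarrow b\,)$ and $(\,b\leftarrow a,\langle a,b\rangle\,)$;
2) $(\,\langle a,a\rangle\leftarrow\,)$ and $(\,\langle a,c\rangle\leftarrow\langle a,b\rangle,\langle b,c\rangle\,)$;
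3) $(\,\langle a,h\rangle\leftarrow\langle a,b_1\rangle,\dots,\langle a,b_k\rangle\,)$ for each $(h\leftarrow b_1,\dots,b_k)\in T$.

Reading $\langle a,b\rangle$ as the material implication from $a$ to $b$ expands each model of $T$ to a model of $T^*$. This proves condition a).

Let $T^*\cup A$ be satisfiable, and put $V=V_{T^*}(A)$. Call a Herbrand model $W$ of $T$ *good* if it satisfies the literals of $V$ with old predicate symbols, and if $a\in W$ and $\langle a,b\rangle\in V$ imply $b\in W$. The expansion of a good model satisfies all of $V$, since $\neg\langle a,b\rangle\in V$ gives $a,\neg b\in V$ by 1).

The set $W_0$ of old atoms in $V$ is good. If $a$ is an old atom and $\neg a\notin V$, then 1)–3) show that $W_a=\{b\mid\langle a,b\rangle\in V\}$ is good and contains $a$. Every literal $L\notin V$ is false in the expansion of one of these models:

- If $L=a$, use $W_0$. If $L=\neg a$, use $W_a$.
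- If $L=\langle a,b\rangle$, then $\neg a\notin V$ by 1). Use $W_a$.
- If $L=\neg\langle a,b\rangle$, then $a\notin V$ or $\neg b\notin V$ by 1). Use $W_0$ or $W_b$, respectively.

Consequently $S_{T^*}(A)\subseteq V$. □

## 4. Completion using Horn clauses

The only clauses in Theorem 2 that are not Horn are those of the form $(\,\langle a,b\rangle,a\leftarrow\,)$. They may look dispensable, since without them the V-operators still find all old literals for all examples in the old predicates. Our main theorem says that no function-free Horn theory can do their work.

**Theorem 3 (Non-existence of a Horn completion).** *The program $P$ has no V-completion that consists of Horn clauses and has only function symbols of arity at most one.*

By Theorem 1 the bound on the arity cannot be raised, and by Theorem 2 the word "Horn" cannot be removed. The proof uses V-completeness only for ground definite examples whose bodies contain just the predicates $r$ and $e$. Thus the obstacle remains when both the theory and the examples are Horn.

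The reason for the theorem is that in a Horn theory a negative literal travels backwards along a single chain of clauses. V-completeness therefore forces each consequence of a new fact to have a derivation that uses the fact once. An invented atom such as $\langle a,b\rangle$ can arrange this for the fact added last. But that atom must in turn use the previous fact only once, and so on. Theorem 1 follows this regress by nesting implications in terms. Theorem 2 stops it by taking a negated implication apart.

There is also a quantitative result, in which the completion need not be obtained from first-order clauses. Let $P_n$ be the set of ground instances of $P$ over $n$ constants, regarded as a propositional program. The construction in Theorem 2 gives it a propositional V-completion of size $O(n^9)$.

**Theorem 4 (Size of completions with few non-Horn clauses).** *There is an $\varepsilon>0$ such that, for all sufficiently large $n$, every propositional V-completion of $P_n$ of size $s$ with $w$ non-Horn clauses satisfies*

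$$(w+1)(\log s)^3\ge n^{\varepsilon}.$$

In particular, a Horn V-completion has size at least $2^{n^{\varepsilon/3}}$. A V-completion of polynomial size must contain $n^{\Omega(1)}$ non-Horn clauses. Theorems 3 and 4 are proved in the appendix.

## 5. Concluding remarks

We have studied whether the incompleteness of the V-operators can be removed by extending the theory. With a binary function symbol it always can. Without one, a single definite clause may require an extension by full clauses, and for its ground instances full clauses give an exponential saving. A learner that relies on the V-operators therefore has a reason to use full clauses even when its examples and background knowledge are all Horn.

We have not determined which function-free logic programs do have function-free Horn V-completions, and we have not optimized the exponent in Theorem 4.

## Appendix

Lemma 1 is used for both main theorems. Lemma 2 is used for Theorem 4.

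In a Horn theory we give each clause without a positive literal the dummy head $\bot$, which is false in every interpretation. For a set $A$ of ground atoms, let $M(A)$ be the least superset of $A$ that contains the head of a ground instance of a clause whenever it contains the body. The theory is satisfiable together with $A$ if and only if $\bot\notin M(A)$. In that case $M(A)$ is the least model.

**Definition.** A *chain over $A$* from $a$ to $b$ is a sequence $a=b_0,\dots,b_k=b$, with $k\ge0$, such that each $b_i$ with $i>0$ is the head of a ground instance of a clause whose body consists of $b_{i-1}$ and atoms of $M(A)$.

**Lemma 1.** *Let $T$ be a V-complete Horn theory, $A$ a finite set of ground atoms with $\bot\notin M(A)$, and $a$ an atom over the Herbrand universe of $T\cup A$. Let $b\in M(A\cup\{a\})-M(A)$, and suppose that $b=\bot$ or $\bot\notin M(A\cup\{a\})$. Then there is a chain over $A$ from $a$ to $b$, with all its members in $M(A\cup\{a\})-M(A)$.*

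**Proof:** Let $A'=A$ if $b=\bot$, and $A'=A\cup\{\neg b\}$ otherwise. Then $M(A)$ is a model of $T\cup A'$, and $T\cup A'$ implies $\neg a$. Hence $\neg a\in V_T(A')$.

Let $N$ be the set of atoms from which a chain over $A$ leads to $b$ or to $\bot$. The set $M(A)\cup\{\neg c\mid c\in N\}$ contains $A'$, and it is closed under V-steps. Indeed, a step that produces a head has its whole body in $M(A)$. A step that produces $\neg c$ has its other body atoms in $M(A)$, and its head is $\bot$ or belongs to $N$.

Thus $a\in N$. A chain from $a$ lies in $M(A\cup\{a\})$, so it can end in $\bot$ only if $b=\bot$. Hence there is a chain from $a$ to $b$. If one of its members were in $M(A)$, then $b$ would be too. □

**Theorem 3 (Non-existence of a Horn completion).** *The program $P$ has no V-completion that consists of Horn clauses and has only function symbols of arity at most one.*

**Proof:** Suppose that $T^*$ is such a V-completion. Let $v\ge3$ bound the number of variables in its clauses, and put $m=v+1$. All constants introduced below are distinct and do not occur in $T^*$.

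*The facts.* Take a complete binary tree of height $2vm$, with root $\rho$ and leaves of height $0$. Below each leaf $\ell$ attach a path $\ell=\ell_m,\ell_{m-1},\dots,\ell_1$. Call the resulting tree $\mathcal T$. Use its vertices, and further symbols $a_1,\dots,a_m$, as constants. Let $A_0$ consist of:

- $e(u_1,u_2,u)$ for each inner vertex $u$ of the binary tree, with children $u_1,u_2$;
- $e(a_1,a_1,\ell_1)$ and $e(\ell_{i-1},a_i,\ell_i)$, $2\le i\le m$, for each leaf $\ell$.

Put $A_j=A_0\cup\{r(a_1),\dots,r(a_j)\}$. The set $P\cup A_m$ is satisfiable and implies $r(\rho)$. By condition a), with $M$ computed in $T^*$, we have $\bot\notin M(A_m)$ and $r(\rho)\in M(A_m)$. The *stage* of an atom of $M(A_m)$ is the least $j$ such that it belongs to $M(A_j)$.

*A proof tree.* We build proof trees by induction on the stage. For an atom of stage $0$, take any proof tree from $T^*\cup A_0$. For an atom of stage $j>0$, Lemma 1 gives a chain over $A_{j-1}$ from $r(a_j)$ to that atom. All members of the chain have stage $j$. Attach the proof trees of the other body atoms, which have lower stages.

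We obtain a finite proof tree $\Pi$ of $r(\rho)$ with these properties:

i) Stages do not increase from parent to child.

ii) A node of positive stage has at most one child of the same stage.

iii) The facts $r(a_i)$ are used only at leaves of positive stage.

Each node uses a fact of $A_m$ or a ground instance of a clause of $T^*$. Its *bag* is the set of constants of $A_0$ occurring in that fact or instance. A ground term contains only one constant, since all function symbols have arity at most one. Hence every bag has at most $v$ members.

*Renaming.* For each constant $c$ of $A_0$, consider the nodes whose bags contain $c$. In each connected component of this set of nodes, replace $c$ by a fresh copy. A constant in the atom proved at a child belongs to the bags of both the child and its parent. Therefore the result is again a proof tree, which we still call $\Pi$, keeping the stages of its nodes. Each copy now occurs in a connected set of nodes.

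Let $B$ be the set of renamed facts of $A_m$ used in $\Pi$, and let $r(\rho')$ be the renamed conclusion. Then $T^*\cup B$ implies $r(\rho')$. By condition a), so does $P\cup B$.

We choose one copy $u'$ of each vertex $u$ of $\mathcal T$, from $\rho'$ downwards, so that $P\cup B$ implies $r(u')$. Since $r(u')\notin B$, there is a fact $e(x',y',u')\in B$ such that $r(x')$ and $r(y')$ also follow. This fact is a copy of the unique fact of $A_0$ with third argument $u$, and it supplies the copies of the children of $u$. If it contains a copy $a_i'$ of $a_i$, then $r(a_i')\in B$, since no fact has $a_i'$ as its third argument. We identify the vertices of $\mathcal T$ with their chosen copies.

For a set $X$ of vertices, let $N(X)$ be the set of nodes of $\Pi$ whose bags meet $X$. Adjacent vertices occur together in a fact of $B$. Hence, if $X$ is connected in $\mathcal T$, then $N(X)$ is connected in $\Pi$. Let $X_u$ consist of $u$ and all its descendants in $\mathcal T$.

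*Claim.* If $u$ has height at least $2vj$ in the binary tree, then $N(X_u)$ contains a node of stage greater than $j$.

We prove the claim by induction on $j$.

*Base step* $(j=0)$: Let $X\subseteq X_u$ be one of the attached paths, and let $\nu$ be the top node of $N(X)$. Suppose that $\nu$ has stage $0$. For each $i$, the fact chosen for $\ell_i$ contains a copy $a_i'$ and is used in the subtree rooted at $\nu$. By i) and iii), the fact $r(a_i')$ is used outside that subtree. By connectedness, $a_i'$ belongs to the bag of $\nu$. This bag then has at least $m>v$ members, a contradiction.

*Induction step* $(j>0)$: Suppose that all nodes of $N(X_u)$ have stage at most $j$. By the induction hypothesis some have stage $j$. By i), ii) and connectedness, these form a path $\pi$. We show the following by induction on $k$:

> If $z\in X_u$ has height at least $2v(j-1)+2k$ in the binary tree, then some bag on $\pi$ contains at least $k+1$ members of $X_z$.

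For $k=0$ this is the induction hypothesis for $j-1$. For $k>0$, take three grandchildren $z_1,z_2,z_3$ of $z$. Choose nodes $\nu_i$ on $\pi$ whose bags contain at least $k$ members of $X_{z_i}$. Number them so that $\nu_2$ lies between $\nu_1$ and $\nu_3$, allowing coincidences.

The set $X_z-X_{z_2}$ is connected and contains $X_{z_1}$ and $X_{z_3}$. Thus $N(X_z-X_{z_2})$ is connected and contains $\nu_1$ and $\nu_3$, so it contains $\nu_2$. The bag of $\nu_2$ therefore has at least $k+1$ members of $X_z$.

Taking $z=u$ and $k=v$ gives a bag with $v+1$ members. This contradiction proves the claim.

For $u=\rho$ and $j=m$, the claim gives a node of stage greater than $m$, which is impossible. □

Unfolding of proof trees is a standard tool for studying linear recursion (Afrati & Cosmadakis, 1989). The argument with three subtrees comes from graph searching (Parsons, 1978). The additional ingredients above are the stages given by Lemma 1, and the constants $a_i$, which prevent the work from being done in advance at stage $0$.

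For Theorem 4 we use a known lower bound. A set $G\subseteq\{1,\dots,k\}^3$ *generates* the point $1$, and it generates $\gamma$ whenever it contains a triple $(\alpha,\beta,\gamma)$ and generates $\alpha$ and $\beta$. In the *generation game*, Alice holds a set $G$ that generates $k$, and Bob holds a set $G'$ that does not. They must find a triple in $G-G'$.

**Fact** (Raz & McKenzie, 1999). *There is a $\delta>0$ such that every deterministic protocol for the generation game exchanges $\Omega(k^\delta)$ bits in the worst case.*

This is their lower bound on the monotone circuit depth of the function GEN, expressed through the correspondence of Karchmer and Wigderson (1990).

We will embed many copies of the game in $P_n$, any two of which overlap very little. For this we use the polynomial designs of Nisan and Wigderson (1994). Let $Q$ be a set of $K\ge2$ elements of a prime field $\mathbb F_p$. For a polynomial $q$ of degree less than $d$, put $\Gamma(q)=\{(\tau,q(\tau))\mid\tau\in Q\}$. Two distinct such polynomials have fewer than $d$ points in common.

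**Definition.** Let $\mathcal Z$ be a family of subsets of $Q\times\mathbb F_p$. A polynomial $q$ is *exceptional* for $\mathcal Z$ if and only if there is a $Z\in\mathcal Z$ with $Z\subseteq\Gamma(q)$ such that

$$Z'\cap\Gamma(q)\not\subseteq Z$$

for every polynomial $q'\ne q$ and every $Z'\in\mathcal Z$ with $Z'\subseteq\Gamma(q')$. All polynomials here have degree less than $d$.

**Lemma 2.** *At most $2K^d$ polynomials are exceptional for $\mathcal Z$.*

**Proof:** Fix a witness $Z_q$ for each exceptional $q$. Let $N_j$ be the largest number of exceptional polynomials whose witnesses all contain the same $j$ points. Then $N_d\le1$.

For $j<d$, take a set of such polynomials and fix a member $q$. For every other member $q'$, the witness $Z_{q'}$ contains a point of $\Gamma(q)-Z_q$. There are at most $K$ such points, and none is among the $j$ common points. Hence $N_j\le1+KN_{j+1}$. Consequently $N_0\le1+K+\dots+K^d\le2K^d$. □

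**Theorem 4 (Size of completions with few non-Horn clauses).** *There is an $\varepsilon>0$ such that, for all sufficiently large $n$, every propositional V-completion of $P_n$ of size $s$ with $w$ non-Horn clauses satisfies $(w+1)(\log s)^3\ge n^\varepsilon$.*

**Proof:** Let $H$ be such a V-completion. By condition a), every atom $r(c)$ occurs in $H$, so $s\ge n$. Put

$$k=\lfloor(n/15)^{1/7}\rfloor,\qquad K=k^3,\qquad d=\lceil(w+1)\log s\rceil+3 .$$

If $d>k$, the inequality holds for any fixed $\varepsilon<1/7$ and large $n$. So assume that $d\le k$. Choose a prime $p$ with $2K<p\le4K$. Identify the triples over $\{1,\dots,k\}$ with a set $Q\subseteq\mathbb F_p$, and put $U=Q\times\mathbb F_p$.

*The facts.* We use the following constants, where $\tau\in Q$ and $c,y\in\mathbb F_p$:

$$1,\dots,k,\qquad g_\tau,\ h_\tau,\qquad \sigma_{i,c}\ \ (1\le i\le d),\qquad \pi_{\tau,i,y}\ \ (0\le i\le d).$$

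There are at most $15k^7\le n$ of them. Let $F$ consist of:

- $r(1)$, and $e(\alpha,\beta,h_\tau)$ and $e(h_\tau,g_\tau,\gamma)$ for each $\tau=(\alpha,\beta,\gamma)$;
- $r(\pi_{\tau,0,0})$ for each $\tau$;
- $e(\pi_{\tau,i-1,y},\ \sigma_{i,c},\ \pi_{\tau,i,\,y+c\tau^{i-1}})$ for all $\tau,c,y$ and $1\le i\le d$.

For $Y\subseteq U$, put

$$F_Y=F\cup\{e(\pi_{\tau,d,y},\pi_{\tau,d,y},g_\tau)\mid(\tau,y)\in Y\}.$$

The *selectors* of $q(x)=\sum_{i=1}^d c_ix^{i-1}$ are the atoms $r(\sigma_{i,c_i})$, $1\le i\le d$. From $F_Y$ and these selectors, $P_n$ derives $r(\pi_{\tau,d,y})$ exactly when $y=q(\tau)$. It therefore derives $r(g_\tau)$ exactly when $(\tau,q(\tau))\in Y$. Consequently:

$(*)$ $P_n$, $F_Y$ and the selectors of $q$ imply $r(k)$ if and only if $\{\tau\mid(\tau,q(\tau))\in Y\}$ generates $k$.

*The choice of $q$.* Let $R$ range over the sets obtained by choosing one literal from each non-Horn clause of $H$. There are at most $s^w$ such sets. Let $H_R$ consist of the Horn clauses of $H$, the literals of $R$ as unit clauses, and $(\,\leftarrow r(k)\,)$. This is a Horn theory equivalent to $H\cup R\cup\{\neg r(k)\}$. Write $M_R$ for its operator $M$.

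The theory $H_R$ is V-complete. To see this, suppose that $H_R\cup A$ is satisfiable. All its literal consequences are obtained by V-steps in $H$ from $A\cup R\cup\{\neg r(k)\}$. These steps never produce the complement of a member of $R$. A non-Horn clause can therefore produce only its chosen literal, and $H_R$ supplies that literal directly.

For each $R$, and each $b$ that is $\bot$ or an atom of $H$, put

$$\mathcal Z_{R,b}=\{Z\subseteq U\mid b\notin M_R(F_{U-Z})\}.$$

By Lemma 2, the number of polynomials that are exceptional for at least one of these families is at most

$$s^w(s+1)\cdot2K^d\ \le\ 4s^{w+1}K^d\ <\ (2K)^d\ <\ p^d .$$

Fix a polynomial $q$ that is exceptional for none of them, and let $a_1,\dots,a_d$ be its selectors. We now give a protocol for the generation game.

*First part: choosing a Horn theory.* Alice and Bob form, respectively,

$$Y=\{(\tau,q(\tau))\mid\tau\in G\},\qquad Z=\{(\tau,q(\tau))\mid\tau\notin G'\}.$$

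By $(*)$ and condition a), there is a model $I$ of

$$H\cup F_{U-Z}\cup\{a_1,\dots,a_d,\neg r(k)\}.$$

Bob fixes such a model, chooses a set $R$ that is true in it, and sends $R$. This takes $O(w\log s)$ bits, and $I$ is a model of $H_R$.

Alice puts $A_j=F_Y\cup\{a_1,\dots,a_j\}$. By $(*)$ and condition a), $\bot\in M_R(A_d)$. She sends the least $j_0$ such that $\bot\in M_R(A_{j_0})$.

*Second part: removing the selectors.* For $j=j_0,\dots,0$, the players maintain an element $b\in M_R(A_j)$ that is false in $I$. Initially $b=\bot$.

Let $j>0$. If $b\in M_R(A_{j-1})$, Alice says so and they keep $b$. Otherwise Lemma 1 applies, by the minimality of $j_0$. It gives Alice a chain over $A_{j-1}$ from $a_j$ to $b$. After repetitions are removed, the chain has at most $s+1$ members. Its first member is true in $I$, and its last is false.

By binary search the players find consecutive members $b_{i-1},b_i$ such that the first is true in $I$ and the second is false. Alice names the clause that links them. Since this clause is true in $I$, one of its other body atoms is false in $I$. Bob names that atom. It belongs to $M_R(A_{j-1})$, and it becomes the new $b$.

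Each value of $j$ takes $O((\log s)^2)$ bits. At the end, $b\in M_R(F_Y)$ and $b$ is false in $I$.

*Third part: finding a triple.* Since $I$ is a model of $H_R\cup F_{U-Z}$, we have $Z\in\mathcal Z_{R,b}$. Since $q$ is not exceptional, Bob can choose $q'\ne q$ and $Z'\in\mathcal Z_{R,b}$ such that

$$Z'\subseteq\Gamma(q'),\qquad Z'\cap\Gamma(q)\subseteq Z.$$

The set $Y$ meets $Z'$. Otherwise $Y\subseteq U-Z'$, and then $b\in M_R(F_Y)\subseteq M_R(F_{U-Z'})$, contrary to $Z'\in\mathcal Z_{R,b}$.

Bob sends the first coordinates of the points in $Z'\cap\Gamma(q)$. There are fewer than $d$ of them, so this takes $O(d\log k)$ bits. None of these triples is in $G'$. At least one is in $G$, because $Y\subseteq\Gamma(q)$ and $Y$ meets $Z'$. Alice names it.

The whole protocol takes $O((w+1)(\log s)^3)$ bits. By the Fact, $(w+1)(\log s)^3=\Omega(k^\delta)$. The theorem follows for any positive $\varepsilon<\min(1,\delta)/7$. □
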